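# Running-Time Lower Bounds for FO-Complete Program Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An FO-complete verifier proves every verification condition that holds when recursive definitions denote arbitrary fixpoints, and leaves the rest to inductive lemmas. We ask how fast a program can be if it must verify without such lemmas, when its algorithm, definitions and contracts may be chosen freely. We work in frame logic with guarded quantification and recursion-free guards, over programs that compare pointers only for equality.

We prove two lower bounds. The first assumes that the background theory treats the elements of key sets as opaque, as the Boolean set operations do. Every membership test verified without a lemma about key sets then takes Ω(n) steps on n keys, for all but finitely many queries. The second holds for any background theory: proving memory safety with no lemmas at all can cost a logarithmic factor. In particular, union–find with provably allocated representatives takes Ω(n log n) steps on n requests. The logarithmic factor suffices to simulate every memory-safe program, and three lemmas about list segments reduce it to a constant.

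## 1 Introduction

Validity in expressive heap logics is not recursively enumerable. Murali, Balakrishnan, Councilman and Madhusudan [1] therefore propose a weaker standard for verifiers, *FO-completeness*: a verifier should prove everything that follows from the recursive definitions read as first-order equations. They meet this standard for frame logic [2] using natural proofs [3, 4]. Whatever depends on the fixpoints being least must be supplied through inductive lemmas.

It is known that particular verification conditions need lemmas [3, 5, 6]. A programmer, however, is not bound to a particular verification condition. She can change the definitions, strengthen the contracts, add fields and run-time checks, or replace the data structure. Since an FO-complete verifier misses no first-order proof, the programs that she can get past it form a well-defined class. This paper studies the following question:

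> *How much running time must a program give up in order to be verifiable without lemmas?*

*Our main contribution is a pair of lower bounds that range over all programs and all annotations in guarded frame logic. They show that some lemmas can be avoided only by making the program asymptotically slower.*

***The cost of functional correctness.*** In the benchmarks of [1], searching an unsorted list needs only the fact that two definitions have equal supports. Searching a binary search tree uses the lemma

BST(x) ∧ Max(x) < k ⇒ k ∉ Keys(x).

We show that this difference is forced. Suppose that the operations on key sets cannot inspect their elements, and grant the verifier every true lemma about supports and about definitions that do not involve key sets. Then every verified membership test takes linear time on all but finitely many queries (Theorem 3.2). Lemmas about key sets thus make the difference between Θ(n) and O(log n) steps per query.

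***The cost of memory safety.*** A richer background theory can absorb the lemma above. Our second bound holds for every background theory and needs only memory safety, but it allows no lemmas at all. Outputting a location counts as dereferencing it.

We show that in t steps a lemma-free program can route input locations to its outputs in only 2^{O(t)} ways, however it has prepared its heap (Theorem 4.3). This gives Ω(n log n) bounds for union–find and for the permutation problem with which Pippenger separated pure from impure Lisp [7]. Our programs are not pure: they mutate cells, share them, and dereference aliases. The proof shows that first-order provability forces an immutable structure on their *proofs*.

***Matching simulations.*** Every memory-safe program can be simulated with logarithmic overhead by a lemma-free one. It can also be simulated with constant overhead by one whose memory safety is proved from three standard lemmas (Theorem 5.1).

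In summary, the worst-case price of lemma-free memory safety in this setting is exactly logarithmic. For functional correctness over opaque key sets, the gap can be exponential.

## 2 Frame Logic and Natural Proofs

The logic and the verification method in Sections 2.1 and 2.2 come from [1, 2, 3]. We add input and output and fix the conventions on which our theorems depend.

### 2.1 Frame Logic with Guarded Quantification

There is an infinite sort Loc with a constant nil, and there are background sorts with a fixed interpretation. Some background sorts are *data sorts*. These include the Booleans and the integers with addition and comparison. The others, which include Set(Loc) with its usual operations, occur only in specifications. Background operations are arbitrary, except that none returns a location.

A heap assigns to each location the values of finitely many pointer fields and data fields. It is *finite* if almost all locations hold default values. The default pointer is nil.

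***Syntax.*** Expressions are built from variables, nil, fields, equality, background operations, recursive symbols, conditionals ite(γ, e, e′), guarded quantifiers ∃y: y = f(x). φ, and supports Sp(e). A recursive symbol has a definition I(x̄) := ρ(x̄), with location parameters and a result of background sort. The cloud operator of [1] is covered insofar as it abbreviates guarded quantifiers.

Variables of background sort may be declared *ghost*, and must be if their sort is not a data sort. An expression is *executable* if it uses only non-ghost variables, nil, fields, equality, conditionals and operations among data sorts. Guards γ must be executable. A conditional on other values can be treated as a background operation, which evaluates both branches.

***Semantics.*** An *atom* is a recursive symbol applied to a tuple of locations. A store and a heap determine the *direct evaluation* of an expression without reference to the values of atoms. It consists of the branches taken, the locations whose fields are *read*, and the atoms *consulted*. Subexpressions under Sp take part in it. The direct evaluation of an atom is that of its body.

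The support of an expression is the set of locations it reads, together with the supports of the atoms it consults. Each atom thus has two equations, one for its value and one for its support. The *cone* of an expression is the set of atoms reachable from it by repeated consulting. In the *intended semantics* the equations have their least solutions, so the support consists of the locations read by the expression and its cone.

For least solutions to exist, we assume that the recursive symbols are arranged in strata. A body uses no value from a later stratum and is monotone, over complete lattices, in the values of its own stratum. Supports may be used freely. The Knaster–Tarski theorem, applied one stratum at a time, gives the following fact.

**(E)** Take any family of instances of the value equations in which parameters, field contents and supports are fixed and atoms are replaced by unknowns, with at most one equation per unknown. Every assignment to the unknowns that have no equation extends to a solution.

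### 2.2 Program Verification

A program is a finite set of procedures with contracts. Bodies are loop-free and in single-assignment form, and loops are written as recursion. The commands are:

- assignments, conditionals and `assume`, over executable expressions without fields;
- field reads and writes, `alloc` and `free`;
- calls and returns, which pass variables;
- ghost assignments g := e, for arbitrary e.

We treat Old(e) as a ghost parameter g together with a conjunct g = e of the precondition.

Programs can input and output data. They exchange locations through three further commands. The command x := `get()` is an allocation that the environment observes. The command `put(x)` dereferences x and outputs it. The command x := `pick()` lets the environment supply an unfreed location created by an earlier `get`.

Allocation always returns a location that has not occurred before. The time of a run is its number of steps. In particular, a procedure written only to carry out an induction is charged for the steps it takes.

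***Verification conditions.*** Each activation of a procedure owns a set A of locations. An *obligation* φ requires that φ hold and that Sp(φ) ⊆ A. The obligations are:

- f(x) = f(x), for a field f, when x is dereferenced (read, written, freed or output);
- e = e, at a ghost assignment g := e;
- the callee's precondition, at a call;
- the postcondition, at a return, where Sp(φ) = A is also required.

There is one verification condition (VC) for each path from the entry of a procedure to an obligation. Each state j on the path has a heap, an owned set Aⱼ, and its own copies of the recursive symbols and their supports. The hypotheses are as follows.

- **(H1)** The precondition holds in state 0, and its support is A₀.
- **(H2)** Commands other than calls have their usual effects. Allocation yields x ∉ A ∪ {nil} with default fields and adds x to A. The command `free` removes its argument from A, and `pick` yields x ∈ A.
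- **(H3)** A call whose precondition has support P leaves the heap unchanged outside P and establishes its postcondition β. The new owned set is the disjoint union of A ∖ P and Sp(β).
- **(H4)** In each state, every atom satisfies its two equations.
- **(H5)** For states i < j, let X consist of the locations written, allocated or freed between them, together with the sets P of the intervening calls. An atom whose support in state i avoids X has the same value and support in state j.

These include the hypotheses generated in [1], and the batched frame axioms of its implementation. A *lemma* is a universally quantified formula that holds in all finite heaps under the intended semantics. Declarations that two definitions have equal supports count as lemmas.

**Definition 2.1 (Natural Proofs).** A program has a *natural proof from a set L of lemmas* if, for some d, all its VCs are valid when L is assumed in every state and (H4) and (H5) are instantiated only on location terms with at most d nested field applications. It is *lemma-free* if it has a natural proof from ∅.

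The FO-completeness results of [1, 3] say that such a depth d exists whenever the VCs are first-order valid under the fixpoint reading. Our proofs use only Definition 2.1. Constants in asymptotic bounds may depend on the annotated program and on d.

### 2.3 Snapshots, Views and Windows

A run begins at a procedure, in a finite heap that satisfies its precondition with a support not containing nil. Owned sets evolve as in (H1)–(H3) under the intended semantics. We consider only runs in which every picked location is owned by the activation that picks it. A *closed* run begins in the empty heap at a parameterless main procedure with precondition ⊤.

The *snapshot* of an atom in a heap is the atom together with the restriction of the heap to its intended support. The atom has the same snapshot in every heap that agrees with this restriction. A snapshot determines the atom's intended value, its direct evaluation, and the snapshots of the atoms it consults.

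Fix a finite run and an activation in it. Locations are never reused, so the states in which the activation owns a location u form an interval (see Appendix A). Its *view* Vⱼ gives u the contents that u has in the state of this interval nearest to j. If the interval is empty, u has default contents. Thus Vⱼ agrees with the real heap on Aⱼ.

**Lemma 2.2 (Runs Give Models; proof in Appendix A).** *Suppose that a program has a natural proof. In any finite run, all obligations hold under the intended semantics. The variables, views and owned sets of each activation satisfy (H1)–(H5) under that semantics, and two views differ only on the corresponding set X of (H5).*

Let W₀ consist of nil and the values of the activation's location variables. Let Wᵢ₊₁ add the pointers stored at members of Wᵢ in any of its views. A *window atom* is an atom with arguments in W_d. All instances used by the natural proof concern window atoms, and each activation has O(1) of them.

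## 3 A Linear Lower Bound for Searching

We first say what it means for a theory to treat keys as opaque. We write k ∈ S for {k} ⊆ S.

**Definition 3.1 (Generic Backgrounds).** A background with a sort Set(Int) is *generic* if each transposition σ of the integers acts on every sort so that:

1. the action is elementwise on Set(Int), and trivial on Loc, Set(Loc) and the data sorts;
2. every operation except the singleton z ↦ {z} on integers commutes with the action.

Union, intersection, difference, inclusion and cardinality all qualify. Operations on the integers themselves are unrestricted. The specifications displayed in [1] use a generic background, since they define Min and Max by recursion on the heap.

A *collection sort* is one on which some transposition acts nontrivially. A recursive symbol is *set-free* if no term of a collection sort occurs in its body or in the body of a symbol on which it depends. A lemma is *set-free* if it uses the values of set-free symbols only. It may use the supports of all symbols, so equalities between supports are set-free.

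**Theorem 3.2 (Searching Takes Linear Time; proof in Appendix B).** *Over a generic background, let a program have a natural proof from set-free lemmas. Let* `find` *be one of its procedures, with a non-ghost Boolean result b and a contract*

{ Inv(x̄) ∧ S = Keys(x̄) } `find`(x̄, S, k) { ψ ∧ (b ⇔ k ∈ S) }.

*Here* Inv *is any formula and* Keys *any term over x̄, and ψ is arbitrary. Then there is ε > 0 with the following property. In every finite state satisfying the precondition with |S| = n, for all but finitely many integers k, every run of* `find` *that returns takes at least εn steps.*

Intuitively, a fast search leaves some stored key k′ outside all of its windows. We exchange k′ with the queried key k inside the *values* of the recursive definitions, and leave the heap alone. This violates some equations, but none that the proof instantiates along the run. The proof therefore also establishes the opposite answer.

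The bound holds in every state, so an adversary can make every search in a sequence expensive. It is attained by the list search verified in [1]. With lemmas about key sets, [1] verifies the usual tree search, which takes O(log n) steps on a balanced tree. The theorem says nothing about theories that compare a set with an integer directly, such as that of [4].

## 4 A Logarithmic Lower Bound for Memory Safety

In this section the background is arbitrary, programs are lemma-free, and runs are closed.

The *permutation problem* [7] serves as an illustration. A program reads n and a permutation π of {1, …, n}. It then performs rounds forever. In each round it gets x₁, …, xₙ and then puts x_{π(1)}, …, x_{π(n)}.

A round can be done in O(n) steps. Keep a list a of n cells, and a list b whose j-th cell points to the π(j)-th cell of a. Store the inputs in a, and then execute the following for each cell y of b:

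```
p := y.ptr;  x := p.val;  put(x)
```

Let Ptrs and Vals collect the `ptr` and `val` fields of a list. Given the invariant Ptrs(b) ⊆ Sp(List(a)), one unfolding justifies reading p.val, even though p lies deep inside a. The natural justification of `put(x)`, however, uses the lemma

p ∈ Sp(List(a)) ⇒ val(p) ∈ Vals(a).

We show that no change of program or annotations avoids lemmas while keeping the running time.

### 4.1 Certificates

Fix a finite run. We attach to it bookkeeping that records how knowledge about atoms travels.

A *certificate* is an immutable node labelled by a snapshot. It has one child for each atom that its label consults. That child is an earlier certificate, labelled by the snapshot of that atom. Distinct certificates may have equal labels.

Each activation accumulates a list of certificates that it has *seen*, initially empty. A seen certificate whose atom is a window atom is a *window certificate* of the activation. An activation that sees a window certificate also sees its children.

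Suppose that an activation meets an obligation φ in state m. An atom is *certified* if the activation has seen a certificate labelled by its snapshot in Vₘ. The *pending* atoms are the uncertified atoms reachable from φ by consulting through uncertified atoms only.

The activation creates and sees certificates for the pending atoms, bottom-up, choosing children among the certificates it has seen. At a call or return, it then hands over one certificate for each atom that φ consults, and the receiving activation sees these. The next lemma says that this construction never fails.

**Lemma 4.1 (Bounded Folding; proof in Appendix C.2).** *At every obligation, the pending atoms are window atoms, and there is no cycle of consultations among them. Each activation sees O(1) certificates.*

The reason is that a pending atom which cannot be folded within the window could be given the support Loc, and this would falsify Sp(φ) ⊆ A.

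### 4.2 The Provenance of Pointers

Let h bound the number of field applications in any expression of the annotated program. An activation *mentions* the locations in its set W_{d+h}. A certificate *mentions* its arguments and the locations occurring in the direct evaluation of its label. An activation therefore mentions everything that its window certificates mention.

A proof can also use the fact that an atom has only one value, even when it was certified twice. Let ≡ be the least equivalence on certificates that relates equally labelled certificates seen by a common activation, and that relates corresponding children of related certificates. Related certificates have equal labels.

The *provenance graph* has the activations and certificates as nodes. Its undirected edges join callers to callees, activations to the certificates they see, and ≡-related certificates. A *source* of a location ℓ is an activation that allocates, gets or picks ℓ.

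**Theorem 4.2 (Provenance; proof in Appendix C.3).** *An activation that dereferences ℓ is joined to a source of ℓ by a path whose nodes all mention ℓ.*

If there were no such path, we could replace ℓ by a dangling pointer throughout one connected component, and no VC would notice.

### 4.3 Counting Routings

The provenance graph grows by operations that take O(1) bits each to describe, and old certificates cannot mention new locations. This lets us adapt Pippenger's counting argument. Call `get` and `pick` steps *location inputs*.

**Theorem 4.3 (Few Routings; proof in Appendix C.4).** *For every lemma-free program there is a constant C such that, for each t ≥ 1, some set Gₜ of at most 2^{Ct} partial functions on ℕ has the following property. For every segment of at most t consecutive steps of any closed run, there is g ∈ Gₜ such that, whenever the j-th* `put` *of the segment outputs a location created by a* `get` *of the segment, the g(j)-th location input of the segment delivers that location.*

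**Corollary 4.4 (Permutations).** *For every lemma-free solution of the permutation problem there is ε > 0 such that, for large n and all but a 2⁻ⁿ fraction of the permutations, every round takes more than εn log₂ n steps.*

*Proof.* If some round for π takes at most t steps, then π is the restriction to {1, …, n} of a member of Gₜ. Take ε = 1/(2C) and t = ⌊εn log₂ n⌋. Then at most n^{n/2} permutations have such a round, and n^{n/2} ≤ 2⁻ⁿ n! for large n. ∎

In the *union–find problem*, requests are announced by data inputs and served online. A *make* request gets a new element. A *union* request picks two elements and merges their classes. A *find* request picks an element and puts a member of its class. Between unions, all finds in one class must put the same member.

**Corollary 4.5 (Union–Find).** *Every lemma-free solution of the union–find problem takes Ω(n log n) steps on some sequence of 5n requests.*

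*Proof.* Make 2n elements, unite them in pairs, and perform one find in each pair. Let rᵢ be the answer for pair i, and let sᵢ be the other member of the pair. After this common prefix, request finds on s_{π(1)}, …, s_{π(n)}. The answers are r_{π(1)}, …, r_{π(n)}.

Suppose that all n! runs take at most t steps, and apply Theorem 4.3 to each whole run. The location inputs that deliver rᵢ lie in the common prefix. Hence g(n + j) determines π(j), and n! ≤ 2^{Ct}. ∎

## 5 Matching Simulations

The constant-overhead simulation threads all cells on a list through a new field `link`. Let f₁, …, f_r be the other pointer fields, and define

- Seg(x, y) := ite(x = y, ⊤, ite(x = nil, ⊥, ∃z: z = link(x). Seg(z, y) ∧ x ∉ Sp(Seg(z, y)))),
- Out(x, y) := ite(x = y ∨ x = nil, ∅, {f₁(x), …, f_r(x)} ∪ Out(link(x), y)).

Write Cells(x, y) for Sp(Seg(x, y)). We use two abbreviations:

- Cut(x, p) is Seg(x, p) ∧ Seg(p, nil) ∧ Cells(x, p) ∩ Cells(p, nil) = ∅.
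- Sum(x, p) is Cells(x, nil) = Cells(x, p) ∪ Cells(p, nil) ∧ Out(x, nil) = Out(x, p) ∪ Out(p, nil).

The three lemmas are:

- **(Equal supports)** Sp(Out(x, y)) = Cells(x, y).
- **(Split)** Seg(x, nil) ∧ p ∈ Cells(x, nil) ⇒ Cut(x, p) ∧ Sum(x, p).
- **(Join)** Cut(x, p) ⇒ Seg(x, nil) ∧ Sum(x, p).

**Theorem 5.1 (Simulations; proof in Appendix D).** *Let Q be an unannotated program that never dereferences nil or a freed location. There are annotated programs Q₀ and Q₃ that reproduce the inputs and outputs of every closed run of Q, such that:*

1. *Q₀ is lemma-free and simulates the first t ≥ 2 steps of Q in O(t log t) steps;*
2. *Q₃ has a natural proof from the three lemmas and simulates each step of Q in O(1) steps.*

The contracts of these programs establish memory safety only.

The permutation program of Section 4 completes its setup and n rounds in t = Θ(n²) steps. By Corollary 4.4, every lemma-free solution needs Ω(t log t) steps for this on most permutations, so part 1 is optimal. Applied to Tarjan's algorithm [8], part 2 gives union–find in O(n α(n)) steps, where α is the inverse Ackermann function.

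## 6 Related Work

The closest work is [1], whose verification method we analyse. Its completeness rests on the theory of natural proofs of Löding, Madhusudan and Peña [3]. Murali, Peña, Jhala and Madhusudan [5] explain failures of unfolding for functional programs through nonstandard models. Elad, Murali and Shoham [6] do so for separation logic and synthesize such models. Our local models descend from this idea. Those works refute given formulas, whereas we coordinate models along an execution of an arbitrary program. We know of no earlier running-time lower bounds for programs verifiable by natural proofs.

Pippenger [7] proved a tight logarithmic separation of pure from impure Lisp for online symbolic computation. The permutation problem, the idea of counting data flows independently of the old heap, and the simulation of a mutable store by an immutable tree come from that work. Ben-Amram and Galil [9] proved related bounds for pointer machines. Bird, Jones and de Moor [10] showed that lazy evaluation escapes Pippenger's bound, so even a limited form of mutation can defeat it.

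The intuition that disciplined imperative programs are functional programs in disguise underlies the translations of Charguéraud and Pottier [11] and of Ho and Protzenko [12]. They start from ownership type systems. We assume only the validity of VCs, in a logic with overlapping supports and explicit sets of locations. Hartmanis [13] studied the general tension between provability and efficiency.

Lemma synthesis [14] and intrinsic definitions [15] are two approaches to reducing the burden of lemmas. Our results show what the former can gain in running time. The latter uses conditions on all objects of a structure and lies outside the guarded fragment studied here.

## 7 Conclusions

FO-completeness makes it possible to prove lower bounds against a verification method, independently of how its annotations are chosen. In guarded frame logic, searching needs linear time unless a lemma or the background theory says more about key sets. Memory safety without lemmas costs a logarithmic factor in the worst case, and never more.

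We leave two questions open. One is whether the logarithmic bound survives when equalities between supports are free. The other is which search problems retain large gaps when sets can be compared with integers.

## A Details for Section 2

*Proof of Lemma 2.2.* We use induction on the length of the run. Suppose that all obligations met so far hold.

Each activation has then written and freed only locations it owned, and has passed only such locations to its callees. A completed call has therefore changed only locations that lie in its set P or were allocated during the call. The support of its postcondition also consists of such locations. After state 0, a location thus enters an owned set only through the command or call that allocates it. So the periods of ownership are intervals, and the union in (H3) is disjoint.

Consecutive views can differ only at a location owned in both states. Such a location is either the one written or a member of P. A location that the activation allocates itself has default contents in both adjacent views.

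Every contract or ghost expression evaluated in state j has its support inside Aⱼ, where Vⱼ agrees with the real heap. It therefore has the same value and support in Vⱼ. This proves (H1)–(H3). The intended semantics of the views satisfies (H4) and all lemmas. It satisfies (H5) because an atom whose support avoids X keeps its snapshot.

The VC of the next obligation now shows that the obligation holds in the current view, with its support inside the current owned set. Hence it holds in the real heap. ∎

## B Details for Section 3

*Proof of Theorem 3.2.* Fix the state. Let Γ be the set of snapshots of the atoms in the cone of the precondition. It is finite, because the heap is finite, and it does not depend on k.

Say that the precondition or a snapshot *forms* z if its direct evaluation, with intended values, applies the singleton operation to the integer z. Each forms O(1) integers. Let Z be the finite set of integers formed by the precondition or by members of Γ.

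Take k ∉ Z ∪ S and a run of `find` that returns after t steps. By Lemma 2.2 it returns b = false. A *window snapshot* is the snapshot of a window atom of some activation of this run, in one of that activation's views. There are O(t) window snapshots. Let Y ⊆ Z be the set of integers formed by the precondition or by window snapshots in Γ. Then |Y| = O(t), so it suffices to show S ⊆ Y.

Suppose that k′ ∈ S ∖ Y, and let σ exchange k and k′. Then σ fixes Y pointwise. Keep all supports, and give new values to all snapshots as follows.

- A member of Γ receives the σ-image of its intended value.
- A snapshot of a set-free symbol keeps its intended value. This agrees with the previous rule, since σ fixes such values.
- All other snapshots receive a solution of their equations, by (E).

Apply σ also to the ghost parameters of `find`, including S. Recompute the other ghost variables along the run from the new values.

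Consider the precondition, or a window snapshot in Γ. It consults only members of Γ, and σ fixes every singleton it forms. By genericity and induction on expressions, the new value of each evaluated subexpression is the σ-image of its intended value. So the precondition remains true, and these snapshots satisfy their equations. Window snapshots outside Γ satisfy theirs by construction.

We claim, by induction along the run, that every obligation is true under the new values. For the current activation, take the model of Lemma 2.2. Give ghost variables their new values, and give each atom in state j the new value of its snapshot in Vⱼ. Non-ghost variables, heaps, supports and owned sets are unchanged.

The required instances of (H4) hold by the previous paragraph. Hypothesis (H5) holds because values depend only on snapshots. The set-free lemmas hold because nothing they refer to has changed. Ghost assignments hold by construction. Each contract assumed in (H1) or (H3) is either the initial precondition or an earlier obligation of a caller or callee. In the second case it consulted the same snapshots there, so it is true by induction. The VC now gives the claim.

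At the final return we obtain b ⇔ k ∈ σ(S). Since k′ ∈ S, this makes b true, a contradiction. ∎

## C Details for Section 4

### C.1 Local Models

Let H₀, …, Hₘ be heaps, and let some atoms be designated as window atoms. For each j, let Kⱼ be a set of atoms with prescribed values and supports. Let Fⱼ be the least superset of Kⱼ that contains every window atom whose consulted atoms in Hⱼ all lie in Fⱼ.

**Lemma C.1 (Extension).** *Assume that:*

- (a) *each window atom in Kⱼ consults in Hⱼ only members of Kⱼ, and satisfies its two equations;*
- (b) *if α ∈ Kᵢ and the heaps Hᵢ and Hⱼ agree on its prescribed support, then α ∈ Kⱼ with the same prescription.*

*Then the prescriptions extend to all atoms so that:*

1. *every window atom satisfies its two equations in every state;*
2. *if Hᵢ and Hⱼ agree on the support of an atom in state i, then the atom has the same value and support in state j;*
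3. *atoms outside Fⱼ have support* Loc *in state j.*

*Proof.* Compute values and supports on Fⱼ ∖ Kⱼ from the equations, in the order in which atoms enter Fⱼ. Give all remaining atoms the support Loc. A window atom outside Fⱼ consults an atom outside Fⱼ, so its support equation holds. Use (E) to solve the value equations of these window atoms. If Hᵢ = Hⱼ, then (b) makes the prescriptions identical, and we make the same choices in both states. This gives 1 and 3.

For 2, let α be the atom. If α ∉ Fᵢ, its support is Loc, so Hᵢ = Hⱼ. If α ∈ Kᵢ, use (b). For α ∈ Fᵢ ∖ Kᵢ, use induction on the order of entry. The heaps agree on the locations that α reads, so its direct evaluation is the same in both. The atoms it consults entered earlier and have supports contained in its own, so they keep their values and supports. The equations of α hold in both states, and the claim follows. ∎

Let τ be either the identity or the transposition of a location ℓ ≠ nil with a location ℓ′ ≠ nil that does not occur in the run. Suppose that certificates and ghost variables have been assigned values, which need not be the intended ones.

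To *replay* a direct evaluation under τ, follow the same branches and apply τ to every location held in a variable or field. Keep non-ghost data, data fields and supports unchanged. Use the assigned values for ghost variables and for the certificates of consulted atoms.

**Lemma C.2 (Replay).** *Let an activation a meet an obligation φ in state m, and suppose that certificates have been constructed for all earlier steps. Assume that:*

- (i) *equally labelled certificates seen by a have equal values;*
- (ii) *replaying the label of each window certificate of a under τ, from the values of its children, gives its value;*
- (iii) *the precondition of a, the postconditions of its completed calls, and the equations of its earlier ghost assignments replay to true under τ;*
- (iv) *if τ is not the identity, then a is not a source of ℓ, and ℓ is read by no evaluation in (ii) or (iii) and by no earlier obligation of a.*

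*Then the pending atoms are window atoms and have no cycle. When they are replayed bottom-up under τ, φ replays to true. If τ is not the identity, then neither φ nor any pending atom reads ℓ.*

*Proof.* We build a model of the VC. Obtain Hⱼ from Vⱼ by applying τ to the contents of all pointer fields, without moving any cell. Apply τ to the location variables, give ghost variables their assigned values, and keep the owned sets. Designate the τ-images of a's window atoms as window atoms.

When τ is a transposition, ℓ′ has default contents in each Hⱼ. By induction on i, every location term of depth at most i therefore denotes an element of τ(Wᵢ).

Guards can compare locations only for equality, so we have the following property.

(∗) The direct evaluation of an expression in Hⱼ, on τ-images of its inputs, is the τ-image of its direct evaluation in Vⱼ. The only exception occurs when τ is a transposition and the evaluation in Vⱼ reads ℓ. The two then correspond up to the first such read, where the evaluation in Hⱼ reads ℓ′.

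Let Kⱼ contain τ(α) whenever a has seen a certificate labelled by the snapshot of α in Vⱼ. Prescribe for τ(α) the value of that certificate and the intended support of α. This is well defined by (i).

Condition (a) of Lemma C.1 follows from (ii), (iv) and (∗), because a sees the children of its window certificates. For (b), note that Hᵢ and Hⱼ agree at a location exactly when Vᵢ and Vⱼ do. If they agree on the prescribed support, the snapshot is therefore the same in both views. Lemma C.1 now gives an interpretation that satisfies the required instances of (H4) and (H5).

Hypotheses (H1)–(H3) carry over from Lemma 2.2. Indeed, by (iv), τ fixes every location that a has dereferenced, allocated or picked. The assumed contracts and the earlier obligations consult only prescribed atoms. By (∗) they keep their intended supports and take their replayed values. So (iii) supplies the assumed contracts and ghost equations.

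Since the VC is valid, φ is true in this model and Sp(φ) ⊆ Aₘ.

Follow consultations from φ in the model, stopping at members of Kₘ. Inductively, each atom reached has its support inside Aₘ. As nil ∉ Aₘ, this support is not Loc, so the atom lies in Fₘ. If it is not in Kₘ, it is a window atom. Its support equation then holds, and the induction continues.

Every location read by φ, or by an atom reached outside Kₘ, lies in Aₘ and so differs from ℓ′. By (∗), the atoms reached outside Kₘ are exactly the τ-images of the pending atoms, and when τ is a transposition neither those atoms nor φ read ℓ. The images lie in Fₘ ∖ Kₘ, so they are window atoms without a cycle. Their values in the model are those of the bottom-up replay, so φ replays to true. ∎

### C.2 Proof of Lemma 4.1

Use induction along the run. Apply Lemma C.2 with τ the identity and with the intended values. Conditions (i) and (ii) hold because intended values depend only on snapshots and satisfy the equations. Condition (iii) follows from Lemma 2.2, and (iv) is vacuous. This proves the first claim.

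An activation has O(1) obligations and O(1) window atoms, so it creates and is handed O(1) certificates. Every other certificate it sees is reached from a handed one along a path of window certificates. The labels on such a path are snapshots in a single view. No atom repeats on the path, since a cycle of consultations would give an infinite chain of ever earlier certificates. The paths thus have bounded length, and each certificate has boundedly many children. ∎

### C.3 Proof of Theorem 4.2

Suppose that a₀ dereferences ℓ. Let U be the component of a₀ in the subgraph induced by the nodes that mention ℓ, and suppose that U contains no source of ℓ. For a node v, let τ_v be the transposition (ℓ ℓ′) if v ∈ U, and the identity otherwise. Then:

(†) The permutations of adjacent nodes agree on every location that both mention.

Assign values to certificates bottom-up, by replaying the label of each certificate c under τ_c. Certificates related by ≡ receive equal values, by induction on height. Indeed, they have the same label and related children, and by (†) their permutations agree on the locations they mention. Assign values to ghost variables along the run, by replaying each ghost assignment of an activation a under τ_a and passing values through calls and returns.

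We prove two statements for each obligation of each activation a, by induction along the run:

1. The obligation replays to true under τ_a.
2. If a ∈ U, then ℓ is read neither by the obligation nor by the label of any certificate created for it.

We check the conditions of Lemma C.2 for τ_a.

Condition (i) holds because the certificates concerned are related by ≡. Condition (ii) follows from (†), since a mentions everything that its window certificates mention.

For (iii), ghost equations hold by construction, and the precondition of the main activation is ⊤. Every other assumed contract was an earlier obligation of an adjacent activation, which handed over the certificates for it. Both activations mention every location in its direct evaluation. By (†) the two replays coincide, and statement 1 applies.

For (iv), let a ∈ U. It is not a source of ℓ, and its earlier obligations do not read ℓ, by statement 2. If an assumed contract read ℓ, the adjacent activation that established it would lie in U, contradicting statement 2. If the label of a window certificate c of a read ℓ, then c would lie in U. So would its creator, since c is a window certificate of its creator. This again contradicts statement 2.

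Lemma C.2 now gives both statements. The certificates just created are window certificates of a, so by (†) their assigned values agree with the replay in that lemma.

Finally, the obligation for a₀'s dereference reads ℓ, and a₀ ∈ U. This contradicts statement 2. ∎

### C.4 Proof of Theorem 4.3

Cut the run at the end of the segment and construct its provenance graph. An activation is *recent* if it has control at some moment of the segment. A certificate is *recent* if it is created during the segment. Other nodes are *old*. There are O(t) recent nodes, and children of old certificates are old. Call a location *new* if it is allocated during the segment.

An old activation has only states from before the segment, so it mentions no new location and sees only old certificates. Each certificate is created for an atom in the cone of an obligation, and its label is a snapshot in the real heap of that moment. So an old certificate mentions no new location either.

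***The description.*** For each node, list without repetition the O(1) locations it mentions, using the same order for equally labelled certificates. Call the entries of an activation's list of seen certificates its *slots*.

For each step of the segment, record:

- its kind and, for `get`, `pick` and `put`, the position of the location in the activation's list of mentions;
- how each slot filled during the step is filled: by handing over a given slot of the caller or callee, by taking a given child of a given slot, or by creating a certificate from given slots.

For each recent activation, record:

- how many slots were filled before the segment, and which pairs of slots have equal labels;
- which positions in its list of mentions hold the same location as which positions in the lists of its caller and of the certificates in its slots.

The description has O(t) bits, so there are at most 2^{Ct} descriptions. It remains to compute a suitable g from the description alone.

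***Recovering the graph.*** Follow the recorded calls and returns with a stack. A return with an empty stack introduces an activation entered before the segment. This recovers the recent activations and all call edges between them.

Next follow the instructions for filling slots. Slots filled before the segment are old, and so are children of old certificates. For each slot, and for each child of a recent certificate, we thus learn either that it is old or which recent certificate it is.

Let ≡′ be the least equivalence on recent certificates that relates equally labelled certificates seen by a common recent activation, and relates corresponding children of related certificates when both children are recent. The description determines ≡′, and ≡′ is contained in ≡.

Call a certificate *young* if it or a descendant mentions a new location. Youth depends only on the label. Young certificates are recent, and parents of young certificates are young. Consider the relation

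"c and c′ have equal labels, and if they are young then c ≡′ c′."

It is an equivalence. It contains the generating pairs of ≡, since only recent activations see recent certificates. It passes to corresponding children, since young children are recent and have young parents. Hence it contains ≡, and so ≡ and ≡′ coincide on young certificates.

***Recovering the routing.*** Form a graph on the positions in the lists of mentions of recent nodes. Join positions recorded as holding the same location, and join corresponding positions of ≡′-related certificates. Connected positions hold the same location. Let g(j) be the index of the first location input whose position is connected to that of the j-th `put`, if there is one. Whenever g(j) is defined, it is correct.

Suppose that the j-th `put` outputs a location ℓ created by a `get` of the segment. Theorem 4.2 gives a path to a source of ℓ through nodes that mention ℓ. All these nodes are recent, and the certificates among them are young. The path therefore lifts to the graph of positions. It ends at the position of a `get` or `pick` of ℓ, and that step lies in the segment. Hence g(j) is defined. ∎

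## D Details for Section 5

In both constructions, `top` denotes the most recently allocated cell, and is initially nil. Each allocation of x is followed by x.link := top and top := x. We put `assume(y ≠ nil)` before each dereference of y. This test never fails on the runs being simulated. A main procedure with precondition ⊤ initializes `top` and starts the simulation.

### D.1 Proof of Theorem 5.1(1)

***The program.*** Represent the locations of Q by integer serial numbers. Store its heap in a balanced search tree indexed by these numbers, and update the tree by copying paths. Ignore `free`.

On `get`, write the serial number into a data field of the new location, and store a pointer to that location in its tree entry. On `pick`, read the serial number and make no other use of the picked pointer. On `put`, retrieve the stored pointer and output it.

Keep all call stacks as explicit lists, so that Q₀ consists of main and one tail-recursive procedure. Each of the first t steps of Q costs O(log t) steps. Every cell of Q₀ is written only immediately after its allocation, and its pointer fields hold nil or older cells.

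***The proof.*** Let D(x) := ite(x = nil, ⊤, ⋀_f D(f(x))), where f ranges over all pointer fields, including `link`. Write R(x) for Sp(D(x)). Its support equation is

R(x) = ite(x = nil, ∅, {x} ∪ ⋃_f R(f(x))).

The precondition of the recursive procedure states R(y) ⊆ R(top) for each location parameter y, including `top`. The procedure returns the final `top`, with postcondition R(top) = R(top). Both contracts have support R(top).

Along each path we maintain two facts: A = R(top), and R(y) ⊆ A for every location variable y other than a picked one. They hold initially because R(nil) = ∅.

- For such a variable y ≠ nil, one unfolding gives y ∈ A and R(f(y)) ⊆ A. This justifies reads and `put`.
- A picked location lies in A by (H2), which justifies reading its serial number.
- A newly allocated x lies outside the previous A. So (H5) preserves every maintained R(y) across the allocation and the initializing writes. One unfolding at x then gives R(x) = {x} ∪ R(top), for the previous `top`. This is the new owned set.
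- The tail call passes all of A, and its postcondition is the one required.

Only instances of (H4) and (H5) on program variables and nil are used. ∎

### D.2 Proof of Theorem 5.1(2)

***The lemmas.*** The two supports satisfy the same recursion, which gives the first lemma.

For Split, use induction on the list from x. The case x = p is immediate. Otherwise apply the induction hypothesis at link(x). Since x lies outside Cells(link(x), nil), it lies outside both parts, and it can be prepended to the first.

For Join, use induction on the segment from x to p. The case x = p is immediate. Otherwise x lies outside Cells(link(x), p) and Cells(p, nil). By the induction hypothesis, link(x) starts a list whose cells are the union of these two sets, so x can be prepended.

***The program and its proof.*** Delete each `free` from Q, and pass `top` into and out of every procedure. Maintain

A = Cells(top, nil), Seg(top, nil), Out(top, nil) ⊆ A ∪ {nil},

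together with y ∈ A ∪ {nil} for every location variable y. The contracts state these facts for parameters and results, with Cells(top, nil) in place of A. Postconditions also state that the old value of Cells(top, nil) is contained in the new one. By the first lemma, every contract has support Cells(top, nil).

- A call passes all of A. The inclusion in its postcondition preserves the facts about the caller's variables.
- For an allocation, (H5) preserves the atoms at the old `top`, and one unfolding at the new cell restores the invariant.
- A picked location lies in A by (H2).
- A dereferenced variable p is not nil, so p ∈ A. Split and one unfolding at p show that each fᵢ(p) lies in Out(top, nil). Reads therefore preserve the invariant.
- For a write to p, first apply Split and unfold at p. This shows that p lies outside Cells(top, p) and Cells(link(p), nil). By (H5) and the first lemma, the write preserves Seg, Cells and Out on these two segments. It does not change `link`. Unfolding at p in the new heap gives Cut(top, p), and Join restores Seg(top, nil) with the same support. The set Out(top, nil) gains at most the pointer written, which lies in A ∪ {nil}.

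Only terms of depth at most one are instantiated, and each step of Q is replaced by O(1) steps. ∎
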